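# Optimal expected-distance separating halfspace for log-concave populations: an efficient approximation scheme

Claude

*Autonomous unpublished manuscript*

**Abstract**

Carrizosa and Plastria studied the halfspace that minimizes the expected distance of misclassified points when the distributions of two populations are known. Their algorithm requires finite supports and takes time exponential in the dimension $d$.

We consider Euclidean distances and arbitrary log-concave densities. A halfspace within a factor $1+\varepsilon$ of optimal can then be found in time $C\,d^{O(1)}$, where the exponent is an absolute constant and $C$ depends only on $\varepsilon$ and on the overlap of the populations. The same method minimizes the probability of misclassification up to $\varepsilon$, and lists, up to $\varepsilon$, the one-dimensional marginals of any convex body. The dependence on $1/\varepsilon$ cannot be made polynomial unless NP $\subset$ BPP, and statistical query algorithms cannot attain a fixed exponent.

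The main tool is an algorithm that localizes a cubic form to subspaces of bounded dimension.

**Keywords.** Separating halfspace, discriminant analysis, log-concave distribution, projection pursuit, injective tensor norm.

## 1 Problem statement

Two populations in $\mathbb R^d$ are described by independent random vectors $X_A,X_B$ and occur with probabilities $\tau$ and $1-\tau$, where $0<\tau<1$. A halfspace $\sigma=(u,\beta)$, with $|u|=1$, assigns $x$ to the first population when $\langle u,x\rangle<\beta$. Charging each misclassified point its Euclidean distance to the boundary gives the expected cost

$$f(\sigma)=\tau\,\mathbb E(\langle u,X_A\rangle-\beta)^++(1-\tau)\,\mathbb E(\beta-\langle u,X_B\rangle)^+. \tag{1}$$

Mangasarian [25] introduced this criterion for finite data sets. Carrizosa and Plastria [7] posed it for arbitrary known distributions and proved that the minimum $f^*$ is attained. For $N$ support points they obtained an $O(N^{d+1})$ algorithm; see also [1].

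That algorithm enumerates hyperplanes through support points and does not extend to densities. Indeed, Theorem 13 of [7] fails for continuous laws: for equally likely populations uniform on $[0,2]$ and $[1,3]$, the only optimal threshold is $3/2$, which is not an extreme point of either support. In high dimension even finite supports are intractable, since (1) then includes the $L_1\to L_2$ distortion problem [2].

We ask whether (1) can be minimized in high dimension for continuous models, under the following assumptions.

**Assumption 1** Each population $X$ has a log-concave density. A number $\kappa\ge2$ is given such that $\operatorname{Var}\langle u,X\rangle\ge\kappa^{-2}$ and $\mathbb E\langle u,X\rangle^2\le\kappa^2$ for all unit $u$.

**Assumption 2** Each density $p$ is *known*: for any convex quadratic $q$ we can draw from the density proportional to $pe^{-q}$.

The first assumption covers Gaussian laws and uniform laws on convex bodies. The second is a computational form of the distributional knowledge assumed in [7]. If $p$ can be evaluated, with the usual bounds on its location and size, log-concave samplers supply such draws in polynomial time up to a negligible error in total variation [23].

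Let $\omega$ be the infimum of the misclassification probabilities of halfspaces, and put $s(u)=\|\langle u,X_A-X_B\rangle\|_2$. Theorem 10 finds a halfspace of cost at most $f^*+\varepsilon s(u^*)$, where $u^*$ is an optimal normal, in time

$$C(\varepsilon)\,(d\log\kappa)^{O(1)}.$$

The exponent does not depend on $\varepsilon$. If $\omega\ge\varepsilon$, the cost is at most $(1+\varepsilon)f^*$. In the same time one finds a halfspace with misclassification probability at most $\omega+\varepsilon$. Both results follow from Theorem 9, which applies to general criteria based on one-dimensional marginals. The constant $C(\varepsilon)$ is computable but very large, and we make no claim of practicality.

We know of no earlier scheme with a fixed exponent for general log-concave laws. Polynomial regression [19] attains error $\mathrm{opt}+\varepsilon$ under a log-concave marginal, but its exponent grows with $1/\varepsilon$ and its output is not a halfspace. The fully polynomial learners of [11, 28] tolerate arbitrary labels but lose a constant factor. The methods of [14, 27] for finding non-Gaussian directions require a hidden product structure. The central limit theorem for convex bodies [20] describes most marginals, whereas an optimal direction may be exceptional. Closest in spirit is [10], where label queries yield a fixed exponent under a Gaussian marginal.

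Section 2 shows that a computable cubic form controls the non-Gaussian behaviour of a log-concave law. Section 3 contains the main new step, the localization of such a form. Section 4 derives the approximation scheme and its limits.

We write $G$ for a standard Gaussian vector, $P_S$ for the orthogonal projection onto $S$, and $W_1$ for the Wasserstein distance between laws on $\mathbb R$. Operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. A *cubic form* is a symmetric trilinear form $T$. We let $T(x)$ be the matrix $T(x,\cdot,\cdot)$, and define

$$\|T\|_\flat=\max_{|x|\le1}\|T(x)\|_F,\qquad \|T\|_*=\max_{|x|\le1}\|T(x)\|,\qquad T_S=T(P_S\,\cdot,P_S\,\cdot,P_S\,\cdot).$$

The letter $C$ denotes quantities that depend on the stated parameters, but never on the dimension or the distributions. Exponents written $O(1)$ are absolute. A randomized algorithm is *efficient* if it succeeds with high probability in $C\,d^{O(1)}$ steps. We count real arithmetic operations, spectral decompositions and random draws.

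Three facts about a log-concave vector $X$ with density $p$ will be used.

* **(F1)** $\operatorname{Var}g(X)\le c_0\|\operatorname{Cov}X\|\,\mathbb E|\nabla g(X)|^2$ for Lipschitz $g$, with $c_0$ absolute. This is the Kannan–Lovász–Simonovits conjecture, proved in [3, Theorem 1.1] using a criterion of Song and Zhang.
* **(F2)** The density proportional to $p(x)e^{-|x-z|^2/2\delta^2}$ satisfies $\operatorname{Var}g\le\delta^2\mathbb E|\nabla g|^2$ [5].
* **(F3)** A marginal of $X$ with standard deviation $v$ has density at most $1/v$ and exponential tails on the scale $v$ [23].

## 2 Evaluation of marginals

In this section $X$ is a known log-concave vector with $\mathbb E\langle u,X\rangle^2\le K^2|u|^2$ for all $u$. Fix $0<\delta\le1$ and put $Z=X+\delta G$. Let $\mu$ and $Q$ be the mean and covariance of $Z$, and let $\chi(u)=\mathbb Ee^{i\langle u,Z\rangle}$. Constants in $O(\cdot)$ depend only on $K$.

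The first lemma constructs an approximate Stein kernel, in the spirit of [9], from the proximal sampler of [22]. The spectral gap of that sampler is known [8], and we include the short argument.

**Lemma 1** *For every $\zeta>0$ there are a constant $L=L(K,\delta,\zeta)$ and a linear map $\phi\mapsto\Theta_\phi$, from smooth Lipschitz functions to random vectors depending on $(X,G)$, with the following properties.*

1. *For smooth Lipschitz $\phi,\psi$, real or complex,*
$$|\operatorname{Cov}(\phi(Z),\psi(Z))-\mathbb E\langle\Theta_\phi,\nabla\psi(Z)\rangle|\le\zeta\|\phi(Z)\|_2\|\psi(Z)\|_2,$$
*where covariance and inner product are taken bilinear.*
2. *For real $\phi$ we have $|\Theta_\phi|\le L\operatorname{Lip}(\phi)$.*
3. *The random matrix $J$ defined by $J^\top w=\Theta_{\langle w,\cdot\rangle}$ satisfies $\operatorname{Var}\langle J,M\rangle\le L^2\|M\|_F^2$ for every matrix $M$.*
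4. *The first and second moments of the entries of $J$, and of $\Theta_\phi$ for a given $\phi$ with $|\phi|\le1$, can be estimated efficiently to any fixed inverse polynomial accuracy.*

**Proof.** For a function $g$, put $\bar g(x)=\mathbb Eg(x+\delta G)$ and $\mathcal Pg(z)=\mathbb E[\bar g(X)\mid Z=z]$. The Markov operator $\mathcal P$ is self-adjoint and positive semidefinite on $L_2(Z)$. Assumption 2 allows us to simulate it.

Since $\delta\nabla\bar g(x)=\mathbb E[g(x+\delta G)G]$, Bessel's inequality and (F1) give, for $g$ of mean zero,

$$\langle g,\mathcal Pg\rangle=\operatorname{Var}\bar g(X)\le c_0K^2\delta^{-2}\big(\|g\|_2^2-\operatorname{Var}\bar g(X)\big).$$

Thus $\mathcal P$ has norm at most $c_0K^2/(c_0K^2+\delta^2)$ on such functions. Choose $N$ so that the $N$-th power of this number is at most $\zeta$.

Moreover, $\nabla\mathcal Pg(z)=\delta^{-2}\operatorname{Cov}(\bar g(X),X\mid Z=z)$. By (F2) and Cauchy–Schwarz, $\mathcal P$ does not increase Lipschitz constants.

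Let $\Psi=\sum_{k=0}^{N-1}\mathcal P^k\phi$. Then $\operatorname{Lip}(\Psi)\le N\operatorname{Lip}(\phi)$ for real $\phi$, and

$$\operatorname{Cov}(\phi,\psi)-\operatorname{Cov}(\mathcal P^N\phi,\psi)=\langle\Psi-\mathcal P\Psi,\psi\rangle=\mathbb E\operatorname{Cov}(\Psi(Z),\psi(Z)\mid X).$$

Let $G'$ be an independent Gaussian vector, write $\mathbb E'$ for expectation over $G'$, and put $Z^\theta=X+\delta(G\cos\theta+G'\sin\theta)$. By the Gaussian covariance identity [18], the last expression equals $\mathbb E\langle\Theta_\phi,\nabla\psi(Z)\rangle$, where

$$\Theta_\phi=\delta^2\int_0^{\pi/2}\mathbb E'[\nabla\Psi(Z^\theta)]\sin\theta\,d\theta=\delta\int_0^{\pi/2}\mathbb E'[\Psi(Z^\theta)G']\,d\theta. \tag{2}$$

The second equality is Gaussian integration by parts. Parts 1 and 2 follow.

For part 3, apply the construction to each coordinate function. This gives an $N$-Lipschitz vector field $\Psi$ with

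$$\langle J,M\rangle=\delta\int_0^{\pi/2}\mathbb E'\langle\Psi(Z^\theta),MG'\rangle\,d\theta .$$

As $\mathbb E|MG'|\le\|M\|_F$, this is a $3N\|M\|_F$-Lipschitz function of the log-concave vector $(X,G)$. Apply (F1).

For part 4, draw $G'$ and a uniform $\theta$, and run the chain from $Z_0=Z^\theta$. By (2), the vector $\frac{\pi\delta}2\sum_{k<N}\phi(Z_k)G'$ has conditional mean $\Theta_\phi$ given $(X,G)$. Each $Z_k$ has the law of $Z$, so the entries have fourth moments at most $C$ when $|\phi|\le1$ or $\phi$ is a coordinate. Products of two conditionally independent copies estimate second moments without bias. Averaging and Chebyshev's inequality finish the proof. □

We deduce a condition for a displacement to act as Gaussian noise, and a condition for two marginals to be nearly independent.

**Lemma 2**

1. *There is $L=L(K,\delta)\ge1$ such that one can efficiently compute a cubic form $T$ on $\mathbb R^n\supset\mathbb R^d$, where $n=d^2+2d$, with $\|T\|_\flat\le1$ and*
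$$\chi(p+w)=\chi(p)e^{-\langle Qw,w\rangle/2}+O\big(\delta+L\|T(w)\|+|\langle\mu,w\rangle|+|\langle Qp,w\rangle|\big) \tag{3}$$
*for all $p,w\in\mathbb R^d$ of norm at most $3$.*
2. *Given $\zeta>0$ and $p$ with $|p|\le h$, one can efficiently compute a matrix $M_p\succeq0$, with trace at most $C(K,\delta,\zeta,h)$, such that*
$$|\chi(p+y)-\chi(p)\chi(y)|\le\zeta+\langle M_py,y\rangle^{1/2}\qquad\text{for all }y. \tag{4}$$

**Proof.** For part 1, use Lemma 1 with $\zeta=\delta$, and call its constant $L_0$. Let $\mathcal C$ be the covariance operator of $J$. By estimating it and adding a small multiple of the identity, we obtain $\hat{\mathcal C}$ with $\mathcal C\preceq\hat{\mathcal C}\preceq\mathcal C+I/d$. Define

$$T_0(w,\xi,M)=\langle\hat{\mathcal C}^{1/2}(w\xi^\top),M\rangle .$$

Fixing any one argument to a unit vector leaves a matrix of squared Frobenius norm at most $L_0^2+1$. For the first two arguments this follows from $\|J\|\le L_0$. For the third it is Lemma 1(3).

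Regard $T_0$ as a trilinear form on $\mathbb R^d\oplus\mathbb R^d\oplus\mathbb R^{d\times d}$, each argument using its own summand. Sum it over the six permutations of its arguments and divide by $L=(2L_0^2+2)^{1/2}$. The resulting $T$ has $\|T\|_\flat\le1$. Identifying $\mathbb R^d$ with the first summand, the standard deviation of $w^\top J\xi$ is at most $L\|T(w)\|\,|\xi|$.

Now let $\xi=p+tw$ with $0\le t\le1$. Apply Lemma 1(1) to $\phi=\langle w,\cdot\rangle$. Taking $\psi=\langle\xi,\cdot\rangle$ gives $\mathbb Ew^\top J\xi=\langle Q\xi,w\rangle+O(\delta)$. Taking $\psi=e^{i\langle\xi,\cdot\rangle}$ then gives

$$\frac{d}{dt}\chi(p+tw)=i\langle\mu,w\rangle\chi(\xi)-\mathbb E[w^\top J\xi\,e^{i\langle\xi,Z\rangle}]+O(\delta)=-t\langle Qw,w\rangle\chi(p+tw)+e(t),$$

where $e(t)$ is bounded by the error term in (3). Solving this linear differential equation proves (3).

For part 2, apply Lemma 1(1) to $\phi=e^{i\langle p,\cdot\rangle}$ and $\psi=e^{i\langle y,\cdot\rangle}$. This proves (4) for the matrix $\operatorname{Re}\mathbb E\Theta_\phi\Theta_\phi^*$, whose trace is bounded by Lemma 1(2). Take for $M_p$ an upper estimate exceeding it by at most $I/d$. □

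Formula (3) remains true if $\mu$ and $Q\succeq0$ are replaced by estimates within $\delta$. We use such estimates from now on.

## 3 General properties of cubic forms

Let $T$ be a cubic form on $\mathbb R^n$ with $\|T\|_\flat\le1$. In this section efficiency is measured in terms of $n$.

We locate the vectors $w$ with $\|T(w)\|$ large by passing to smaller and smaller subspaces. There are two difficulties. Errors must not accumulate over $\log n$ rounds, which is the purpose of Lemma 4. Also, a random step keeps a given $w$ only with small probability, so plain repetition gives an exponent depending on the accuracy. We avoid this by subtracting from $T$ the part already accounted for.

### 3.1 Enlarging a subspace

For $M\succeq0$ define

$$\Gamma(M)=M+\sum_iT(e_i)MT(e_i).$$

The map $\Gamma$ is linear and monotone, and does not depend on the orthonormal basis $(e_i)$. Hence $T(w)MT(w)\preceq\Gamma(M)$ whenever $|w|\le1$. The bound $\|T\|_\flat\le1$ means that $\sum_iT(e_i)^2\preceq I$. Therefore $\Gamma(I)\preceq2I$ and $\operatorname{tr}\Gamma(M)\le2\operatorname{tr}M$.

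Let $\mathcal N_k(M)$ be spanned by the eigenvectors of $\Gamma^k(M)$ with eigenvalue at least $1/k$. Its projection is at most $k\Gamma^k(M)$, so

$$\dim\mathcal N_k(M)\le k2^k\operatorname{tr}M,\qquad \Big\|\sum_jP_{\mathcal N_k(M_j)}\Big\|\le k2^k\Big\|\sum_jM_j\Big\|. \tag{5}$$

Suppose that $zz^\top\preceq M$, that $0\le l\le k$, and that $|w_1|,\dots,|w_l|\le1$. Then $y=T(w_1)\cdots T(w_l)z$ satisfies $yy^\top\preceq\Gamma^k(M)$. It follows that

$$\operatorname{dist}\big(T(w_1)\cdots T(w_l)z,\ \mathcal N_k(M)\big)\le k^{-1/2}. \tag{6}$$

**Definition 3** Let $0<\varepsilon\le1$. A vector $w$ with $|w|\le1$ is *$\varepsilon$-active* if the largest eigenvalue $\lambda_w$ of $T(w)$ is at least $\varepsilon$.

At most $4/\varepsilon^2$ eigenvalues of $T(w)$ reach $\varepsilon/2$. So $[\lambda_w-\varepsilon/2,\lambda_w]$ contains an open interval of length $\varepsilon^3/10$ without eigenvalues. Fix one, and let $V_w$ be spanned by the eigenvectors whose eigenvalues lie above it.

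A subspace $S$ *captures* $w$ if $T_S(x,x,w)\ge\lambda_w-3\varepsilon/4$ for some unit $x\in V_w$.

**Lemma 4** *For $\varepsilon,\theta\in(0,1]$ there is $k=k(\varepsilon,\theta)$ with the following property. If $w$ is $\varepsilon$-active, $0\preceq M\preceq I$, and $\langle Mx_0,x_0\rangle\ge\theta^2$ for some unit $x_0\in V_w$, then $\mathcal N_k(M)$ captures $w$.*

**Proof.** The vector $z=Mx_0/\langle Mx_0,x_0\rangle^{1/2}$ satisfies $zz^\top\preceq M$, $|z|\le1$ and $|P_{V_w}z|\ge\theta$. Put $x=P_{V_w}z/|P_{V_w}z|$ and $\zeta=\varepsilon/24$.

Consider the function equal to $0$ below the chosen interval, equal to $1$ above it, and linear on it. It is $10/\varepsilon^3$-Lipschitz. Bernstein approximation on $[-1,1]$ gives a polynomial $q$ with $\|q(T(w))-P_{V_w}\|\le\zeta\theta$. The degree and coefficients of $q$ are bounded in terms of $\varepsilon$ and $\theta$.

The vector $y=q(T(w))z/|P_{V_w}z|$ is within $\zeta$ of $x$. By (6), if $k$ is large enough, both $y$ and $T(x)y$ are within $\zeta$ of $S=\mathcal N_k(M)$. Hence $x$ and $T(x)x$ are within $2\zeta$ of $S$. Therefore

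$$T_S(x,x,w)\ge\langle P_ST(x)x,w\rangle-4\zeta\ge T(x,x,w)-6\zeta\ge\lambda_w-3\varepsilon/4.\qquad\square$$

The vector $x$ may differ from $x_0$, but it lies in the same space $V_w$. So the lemma can be applied any number of times without loss.

### 3.2 Dense subspaces

**Lemma 5** *For $0<\gamma\le1$ there is $c=c(\gamma)>0$ such that, for every $\rho>0$, there are $r_0\geq1$ and $\pi_0>0$ with the following property. Let $r\ge r_0$, and let $R$ be a cubic form on a space of dimension at most $r$, with $\|R\|_\flat\le1$ and $\|R\|_*\ge\gamma$. Then in time $C(\gamma,\rho)r^{O(1)}$ one finds, with probability at least $\pi_0$, a subspace $S$ such that*

$$0<\dim S\le\rho r,\qquad\|R_S\|_F^2\ge c\dim S. \tag{7}$$

It is essential that $c$ does not depend on $\rho$.

**Proof.** We use the notions of Section 3.1 for $R$, with $\varepsilon=\gamma$. Put $k=k(\gamma,\gamma/8)$ and $c=\gamma^2/(128k2^k)$. Choose $t$ with $\gamma t\ge8$ and $64k2^k/(\gamma t)^2\le\rho$, and let $r_0=t^2$. For the analysis, fix a $\gamma$-active unit vector $w$ and a unit eigenvector $x$ of $R(w)$ for $\lambda_w$.

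As is customary in tensor decomposition [24], we contract $R$ with a Gaussian vector. Let $S_0$ be spanned by the eigenvectors of $R(G)$ with eigenvalue at least $\gamma t/2$. Write $G=gw+G'$ with $G'\perp w$. We have $\mathbb E|R(G')x|^2\le1$ and $\mathbb E\|R(G')\|_F^2\le r$. So, with probability at least $\pi_0=\frac12\mathbb P[t\le g\le2t]$,

$$t\le g\le2t,\qquad|R(G')x|\le2,\qquad\|R(G')\|_F\le2\sqrt r .$$

Assume this event. Then $\|R(G)\|_F\le4\sqrt r$, so $\dim S_0\le64r/(\gamma t)^2$. Also $|R(G)x-g\lambda_wx|\le2$ and $g\lambda_w\ge\gamma t$, so $\operatorname{dist}(x,S_0)\le4/(\gamma t)\le1/2$. By Lemma 4 and (5), the subspace $S=\mathcal N_k(P_{S_0})$ captures $w$ and has dimension at most $\rho r$.

While $\|R_S\|_F^2<c\dim S$, proceed as follows. The quadratic form $y\mapsto\|R_S(y)\|_F^2$ has trace $\|R_S\|_F^2$. Let $S'$ be spanned by its eigenvectors with eigenvalue at least $\gamma^2/64$, so that $\dim S'\le64c\gamma^{-2}\dim S$. Since $S$ captures $w$, some unit $x'\in V_w$ satisfies

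$$\gamma/4\le\|R_S(x')\|_F\le|P_{S'}x'|+\gamma/8 .$$

Replace $S$ by $\mathcal N_k(P_{S'})$. The new subspace still captures $w$, by Lemma 4. Its dimension is at most half the previous one, by (5). A capturing subspace is nonzero, so the loop ends with (7). □

### 3.3 Reduction to bounded dimension

**Theorem 6** *Let $\varepsilon,\eta\in(0,1]$. Given a cubic form $T$ on $\mathbb R^n$ with $\|T\|_\flat\le1$, one can efficiently compute a family $\mathcal F$ of subspaces, each of dimension at most $C(\varepsilon,\eta)$, such that*

$$\sum_{S\in\mathcal F}P_S\preceq n^\eta I,\qquad\text{and}\qquad\|T(w)\|\le\varepsilon+\max_{S\in\mathcal F}\|T_S(w)\|\quad\text{for all }|w|\le1 .$$

*A maximum over the empty family is read as zero.*

**Proof.** Since $w$ may be replaced by $-w$, it suffices that every $\varepsilon$-active vector be captured by a member of $\mathcal F$. Two parameters $b\ge1$ and $\rho>0$ will be chosen below. Let $c$ and $r_0$ be given by Lemma 5 for $\gamma=\varepsilon/(16b)$ and $\rho$. Put $\Lambda=b^2/c$.

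*Step 1: splitting one subspace.* Let $\dim S\le r$, where $r\ge r_0$. We use an energy decrement, as in the weak regularity lemma [15]. Start with $U=S$ and $R=T_S$, and repeat the following operations.

* If a unit $y\in U$ has $\|R(y)\|_F>b$, replace $U$ by $U\cap y^\perp$ and $R$ by $R_U$. Finding $y$ is an eigenvalue problem.
* Otherwise run the procedure of Lemma 5 on $R/b$, in the space $U$, up to $C\log(2n)$ times. If it returns a subspace $S_j$ satisfying (7), record $R_j=R_{S_j}$ and replace $R$ by $R-R_j$. If it does not, stop.

Initially $\|R\|_F^2\le r$. The first operation lowers this quantity by at least $b^2$, and the second by at least $c\dim S_j$. So there are at most $Cr$ operations. At the end,

$$\dim S-\dim U\le r/b^2,\qquad\sum_j\dim S_j\le r/c,\qquad\dim S_j\le\rho r,\qquad\|R_j\|_*\le b .$$

On the final $U$ we have $T=R+\sum_jR_j$. With enough trials, $\|R\|_*<\varepsilon/16$ except with probability $(2n)^{-10}$.

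Let $U'\subset U$ be spanned by the eigenvectors of $P_U(\sum_jP_{S_j})P_U$ in $U$ with eigenvalue at most $\Lambda$. Let $F$ be the orthogonal complement of $U'$ in $S$. Then $\dim F\le2r/b^2$. Define

$$M_0=\tfrac12P_S\Gamma(P_F)P_S,\qquad M_j=P_{U'}P_{S_j}P_{U'}\quad(j\ge1).$$

Here and below, $\Gamma$ and $\mathcal N_k$ refer to the original $T$ on all of $\mathbb R^n$. These matrices lie between $0$ and $I$, and

$$M_0\preceq P_S,\quad\operatorname{tr}M_0\le2r/b^2,\qquad\sum_{j\ge1}M_j\preceq\Lambda P_S,\quad\operatorname{tr}M_j\le\rho r\ \ (j\ge1). \tag{8}$$

Put $k_1=k(\varepsilon,\varepsilon/40)$ and $k_2=k(\varepsilon,\varepsilon/(16b\Lambda))$. Call $\mathcal N_{k_1}(M_0)$ the *exceptional child* of $S$. Call the spaces $\mathcal N_{k_2}(M_j)$, $j\ge1$, its *regular children*.

*Step 2: if $S$ captures $w$, so does one of its children.* Take a unit $x\in V_w$ with $T_S(x,x,w)\ge\varepsilon/4$. If $\langle M_0x,x\rangle\ge(\varepsilon/40)^2$, the exceptional child captures $w$ by Lemma 4.

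Otherwise $y=P_Sx$ satisfies $\langle\Gamma(P_F)y,y\rangle<(\varepsilon/24)^2$. Both $P_F$ and $T(y)P_FT(y)$ are at most $\Gamma(P_F)$. Hence

$$|P_Fy|<\varepsilon/24,\qquad|T(y,y,P_Fw)|\le|P_FT(y)y|<\varepsilon/24 .$$

For $x'=P_{U'}x$ and $w'=P_{U'}w$ this gives $T(x',x',w')\ge\varepsilon/4-3\varepsilon/24=\varepsilon/8$. Subtracting $R$ and applying Cauchy–Schwarz,

$$\frac\varepsilon{16}\le\sum_jR_j(x',x',w')\le b\sum_j|P_{S_j}x'|^2\,|P_{S_j}w'|\le b\Lambda\max_j|P_{S_j}x'| .$$

Since $|P_{S_j}x'|^2=\langle M_jx,x\rangle$, a regular child captures $w$ by Lemma 4.

*Step 3: recursion.* Say that a family has *bounds* $(r,\ell)$ if its members have dimension at most $r$ and the sum of their projections is at most $\ell I$. Split all its members, and put $C_i=k_i2^{k_i}$. By (5) and (8), the exceptional and the regular children form two families with respective bounds

$$(2C_1r/b^2,\ C_1\ell)\qquad\text{and}\qquad(C_2\rho r,\ C_2\Lambda\ell).$$

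The constant $C_1$ depends only on $\varepsilon$. Choose $b$ so that $C_1(2C_1/b^2)^\eta\le1/2$. This fixes $c$, $\Lambda$ and $C_2$. Then choose $\rho$ so that $C_2\Lambda(C_2\rho)^\eta\le1/2$. This fixes $r_0$.

With these choices, splitting a family at least halves $r$. It also does not increase the sum of $\ell r^\eta$ over all families.

Start from $\{\mathbb R^n\}$, which has bounds $(n,1)$ and captures every active vector. Split each family with $r\ge r_0$, discarding zero subspaces and families with $r<1$. At every stage the numbers $\ell$ sum to at most $n^\eta$. Taking traces, there are at most $n^{1+\eta}$ subspaces. After at most $1+\log_2n$ stages all dimensions are below $r_0$. The union of the final families is the required $\mathcal F$. □

Searching a net in each member of $\mathcal F$ gives the following.

**Corollary 7** *The injective norm $\|T\|_*$ can be computed within $\varepsilon\|T\|_\flat$, with high probability, in time $C(\varepsilon)n^{O(1)}$.* □

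By comparison, the error in [13] is $\varepsilon\|T\|_F$, which can be $\sqrt n$ times larger. The net methods of [4] for related norms have exponents growing with $1/\varepsilon$. For a nonsymmetric tensor with the bound $\|T(x)\|_F\le|x|$ in only one argument, constant accuracy requires superpolynomial time under the exponential time hypothesis [17].

## 4 Localization properties

### 4.1 Matching several marginals

For a body with coordinate symmetries, a direction with small coordinates has a nearly Gaussian marginal [21]. Theorem 6 supplies a computable substitute for the coordinates. We write any direction as a sum of boundedly many vectors from a fixed dictionary, plus a part that acts as Gaussian noise. We then find a replacement for each part.

**Theorem 8** *Fix $m,K,\varepsilon$. Let $X_1,\dots,X_m$ be known log-concave vectors with $\mathbb E\langle x,X_j\rangle^2\le K^2|x|^2$ for all $x$. One can efficiently compute a list of vectors of norm at most $2$ with the following property. For each fixed $u$ with $|u|\le1$, with high probability some $u'$ in the list satisfies*

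$$|\mathbb Ee^{i\langle u,X_j\rangle}-\mathbb Ee^{i\langle u',X_j\rangle}|\le\varepsilon\qquad(j=1,\dots,m).$$

**Proof.** Constants in $O(\cdot)$ now depend only on $m$ and $K$. Take $\delta$ small in terms of $m,K,\varepsilon$. Add a standard Gaussian vector $X_0$, assuming as we may that $K\ge1$. Let $\chi_j,\mu_j,Q_j,T_j$ and $L$ be as in Section 2, for $0\le j\le m$.

It is enough to obtain $\chi_j(u')=\chi_j(u)+O(\delta)$ for all $j$. Indeed, the case $j=0$ forces $|u'|\le2$, and removing the Gaussian smoothing then costs $O(\delta^2)$. Put

$$\alpha=\delta/L,\qquad D=\lceil\alpha^{-4}\rceil,\qquad h=2^{\lceil\alpha^{-2}\rceil},\qquad\eta=1/h .$$

*Step 1: the dictionary.* Apply Theorem 6 to each $T_j$, with parameters $\alpha$ and $\eta$.

For each $\lambda$ in a $\delta$-net of the $\ell_1$ unit ball of $\mathbb R^{m+1}$, let $E_\lambda$ be spanned by $\min(D,d)$ top eigenvectors of $Q_\lambda=\sum_j\lambda_jQ_j$. Let $E$ be spanned by all the $E_\lambda$ and all the $\mu_j$.

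Take a $\frac12$-net of the unit sphere of $E$, and of each subspace returned by Theorem 6. Project these nets to $\mathbb R^d$ and call their union $\mathcal V$. Then $|\mathcal V|\le Cn^2$ and $\sum_{v\in\mathcal V}vv^\top\preceq Cn^\eta I$.

Let $\bar Q_j=Q_j/(2\max_l\|Q_l\|)$. The *atoms* are $h$ labelled copies of each vector

$$(\pm\alpha\bar Q_{j_1})\cdots(\pm\alpha\bar Q_{j_k})\,\alpha v,\qquad v\in\mathcal V,\quad0\le k\le\alpha^{-2}.$$

There are at most $Cn^2$ atoms. They have norm at most $1$, and

$$\sum_aaa^\top\preceq Cn^\eta I. \tag{9}$$

*Step 2: decomposing $u$.* This step is a matching pursuit, and it is used only in the analysis. Start with $p=0$. While some $v\in\mathcal V\cup\{\pm\bar Q_jp\}_j$ has $\langle v,u-p\rangle>\alpha$, replace $p$ by $p+\alpha v$.

Inductively $|u-p|\le1$, so $|p|\le2$ and $|v|\le1$. Each iteration therefore lowers $|u-p|^2$ by at least $\alpha^2$. It also either adds one term to $p$ or doubles the number of terms. The final $p$ is thus the sum of a set of at most $h$ atoms.

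Let $w=u-p$. The stopping rule gives $|P_Ew|\le2\alpha$ and $\langle Q_jp,w\rangle=O(\alpha)$. It also gives $|P_Sw|\le2\alpha$ for every subspace $S$ returned by Theorem 6, so $\|T_j(w)\|\le3\alpha$. By (3),

$$\chi_j(u)=\chi_j(p)e^{-\langle Q_jw,w\rangle/2}+O(\delta). \tag{10}$$

*Step 3: replacing $p$.* We cannot try all sets of $h$ atoms, since $h$ would then appear in the exponent.

For a set $\mathcal B$ of at most $h$ atoms, let $p_{\mathcal B}$ be its sum. Let $M_{\mathcal B}$ be the sum over $j$ of the matrices of Lemma 2(2) for $p_{\mathcal B}$, with $\zeta=\delta/h$. This matrix is computed once, when first needed. Define

$$\partial\mathcal B=\{a\notin\mathcal B:\ \langle M_{\mathcal B}a,a\rangle>\delta^2/h^6\}.$$

By (9), $|\partial\mathcal B|\le\Delta$, where $\Delta=Cn^\eta\ge1$. Our choice of $\eta$ gives $\Delta^h\le Cn$.

A *block* is a set of at most $h$ atoms obtained from a singleton by repeatedly adding an element of the current $\partial\mathcal B$. There are at most $Cn^2\Delta^h\le Cn^3$ blocks, and we list them all.

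Call a sequence of $k\le h$ disjoint blocks *separated* if $\partial\mathcal B_l\cap\mathcal B_{l'}=\emptyset$ whenever $l<l'$. In such a sequence, the sum $y$ of the atoms following $\mathcal B_l$ satisfies $\langle M_{\mathcal B_l}y,y\rangle^{1/2}\le\delta/h$. Repeated use of (4) gives

$$\Big|\chi_j\Big(\sum_lp_{\mathcal B_l}\Big)-\prod_l\chi_j(p_{\mathcal B_l})\Big|\le2\delta. \tag{11}$$

The atoms of $p$ can be partitioned into a separated sequence $\mathcal B_1,\dots,\mathcal B_k$. To see this, grow a block among the remaining atoms until it cannot be extended, remove it, and continue.

The *type* of a block is the vector $(\chi_j(p_{\mathcal B}))_j$, estimated within $\delta/h$ and rounded to a grid of that mesh. There are at most $C$ types. By (11), any separated sequence with the same types as $\mathcal B_1,\dots,\mathcal B_k$ has a sum $p'$ satisfying

$$\chi_j(p')=\chi_j(p)+O(\delta). \tag{12}$$

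In particular $|p'|\le3$, by the case $j=0$.

We find such a sequence by random separation [6]. Independently for each atom, assign each colour in $\{1,\dots,h\}$ with probability $1/(2h\Delta)$, and otherwise leave the atom uncoloured. A block $\mathcal B$ is *eligible for $l$* if all its atoms have colour $l$ and no atom of $\partial\mathcal B$ has a larger colour. Blocks eligible for $1,\dots,k$ always form a separated sequence.

Suppose that each $\mathcal B_l$ receives colour $l$, and that all other atoms of $\bigcup_l\partial\mathcal B_l$ stay uncoloured. Then each $\mathcal B_l$ is eligible for $l$. This event has probability at least

$$(2h\Delta)^{-h}\big(1-1/(2\Delta)\big)^{h\Delta}\ge1/(Cn).$$

We try $Cn$ colourings. For each colouring and each sequence of at most $h$ types, we choose arbitrary eligible blocks of those types, if they exist, and record their sum. The empty sequence is included. With high probability a recorded $p'$ satisfies (12).

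*Step 4: replacing $w$.* Let $\mathcal S$ be the convex hull of $0$ and the matrices $P_{E_\lambda}/D$. Every $\Sigma\in\mathcal S$ satisfies $0\preceq\Sigma\preceq I/D$ and $\operatorname{tr}\Sigma\le1$. We claim that some $\Sigma\in\mathcal S$ has

$$\operatorname{tr}(Q_j\Sigma)=\langle Q_jw,w\rangle+O(\delta)\qquad\text{for all }j. \tag{13}$$

If $d\le D$, then $|w|\le2\alpha$ and $\Sigma=0$ works. Otherwise, for $\lambda$ in the net, let $\nu$ be the $D$-th largest eigenvalue of $Q_\lambda$. Since $|P_{E_\lambda}w|\le2\alpha$ and $|w|\le1$,

$$\langle Q_\lambda w,w\rangle\le\nu^++O(\delta)\le\max_{\Sigma\in\mathcal S}\operatorname{tr}(Q_\lambda\Sigma)+O(\delta).$$

The outer inequality extends to the whole $\ell_1$ ball. The minimax theorem now gives (13). As $\mathcal S$ has at most $C$ vertices, a fixed grid of $C$ convex combinations contains a matrix satisfying (13).

For that matrix draw $w'\sim N(0,\Sigma)$, independently of $p'$. The variables $\langle Q_jw',w'\rangle$, $\langle Q_jp',w'\rangle$ and $\langle\mu_j,w'\rangle$ have variance $O(1/D)$.

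The Gaussian symmetric matrix $H=T_j(w')$ satisfies $\mathbb EH^2\preceq I/D$ and $\operatorname{tr}\mathbb EH^2\le1$. Wick's formula, together with $\operatorname{tr}(ABAB)\le\operatorname{tr}(A^2B^2)$ for symmetric $A,B$, gives

$$\mathbb E\|H\|^4\le\mathbb E\operatorname{tr}H^4\le3\operatorname{tr}\big((\mathbb EH^2)^2\big)\le3\alpha^4 .$$

By Markov's inequality, with probability at least $1/2$ the following hold together for all $j$: we have $|w'|\le3$, the error in (3) for $(p',w')$ is $O(\delta)$, and $\langle Q_jw',w'\rangle=\langle Q_jw,w\rangle+O(\delta)$. Then (10) and (12) give $\chi_j(p'+w')=\chi_j(u)+O(\delta)$.

We list the vectors $p'+w'$ of norm at most $2$, over all recorded $p'$, all matrices of the grid, and several draws of $w'$. □

**Theorem 9** *Fix $m$ and $\varepsilon$. Let $X_1,\dots,X_m$ satisfy Assumptions 1 and 2, and put $s_j(u)=\|\langle u,X_j\rangle\|_2$. In time $C\,d^{O(1)}(\log\kappa)^m$ one can compute a list with the following property. For each fixed unit $u$, with high probability some $u'$ in the list satisfies*

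$$W_1(\langle u,X_j\rangle,\langle u',X_j\rangle)\le\varepsilon s_j(u),\qquad s_j(u')\le8\sqrt m\,s_j(u)\qquad(j=1,\dots,m).$$

**Proof.** By (F3), polynomially many samples give quadratic forms $\hat s_j^2$ within a factor $2$ of $s_j^2$. Try all powers of two $t_j\in[1/\kappa,2\kappa]$. One choice has $s_j(u)\le t_j\le2s_j(u)$ for all $j$. For that choice, the Euclidean norm defined by

$$|x|_t^2=\frac1{2m}\sum_j\hat s_j(x)^2/t_j^2$$

satisfies $|u|_t\le1$ and $s_j(x)\le2\sqrt m\,t_j|x|_t$.

After a linear change of variables, apply Theorem 8 to the vectors $\xi X_j/t_j$, where $\xi$ ranges over a finite set of positive frequencies. We obtain $u'$ with $|u'|_t\le2$, which proves the second inequality. The variables $\langle u,X_j\rangle/t_j$ and $\langle u',X_j\rangle/t_j$ have second moments at most $16m$. Their characteristic functions are as close as we wish at the chosen frequencies.

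Let $g$ be $1$-Lipschitz with $g(0)=0$. Extend its restriction to $[-a,a]$ by reflections to a $4a$-periodic function. This changes either expectation of $g$ by at most $32m/a$. The extension is uniformly approximated by a Fejér mean, with coefficients at most $a$ and degree depending only on $a$ and the accuracy. So the frequencies and the required closeness can be chosen in terms of $m,\varepsilon$ alone. Kantorovich duality gives the first inequality. □

### 4.2 Near-optimal halfspaces

**Theorem 10** *Under Assumptions 1 and 2, let $(u^*,\beta^*)$ be an optimal halfspace and let $0<\varepsilon<1$. Each of the following can be found, with high probability, in time $C(\varepsilon)(d\log\kappa)^{O(1)}$:*

1. *a halfspace $\sigma$ with $f(\sigma)\le f^*+\varepsilon s(u^*)$;*
2. *if $\omega\ge\varepsilon$, a halfspace $\sigma$ with $f(\sigma)\le(1+\varepsilon)f^*$;*
3. *a halfspace with misclassification probability at most $\omega+\varepsilon$.*

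**Proof.** We may assume $\varepsilon$ small and ignore absolute constant factors in it. Move the origin to an empirical mean of $X_A$, accurate to one standard deviation in every direction. Then both $\|\langle u,X_A\rangle\|_2$ and $\|\langle u,X_B\rangle\|_2$ are at most $2s(u)$.

*Part 1.* Apply Theorem 9 to $X_A$, $X_B$ and $G$, with $u=u^*$. Matching the Gaussian marginal forces $|u'|=1+O(\varepsilon)$. After normalization, the list therefore contains a unit $u'$ with $s(u')=O(s(u^*))$, whose two marginals are within $O(\varepsilon s(u^*))$ of those of $u^*$ in $W_1$. The integrands in (1) are $1$-Lipschitz, so

$$f(u',\beta^*)\le f^*+O(\varepsilon s(u^*)).$$

By (F3), polynomially many samples give two estimates for every normalized $u$ in the list. One is a number $\hat s(u)$ within a factor $2$ of $s(u)$. The other is a pair of empirical marginals within $\varepsilon s(u)$ in $W_1$. The empirical cost $\hat f(u,\beta)$ is then within $\varepsilon s(u)$ of $f(u,\beta)$ for all $\beta$.

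Minimize $\hat f$ over $\beta$ by [7, Theorem 7], and return the candidate with the least value of $\hat f+2\varepsilon\hat s$. This quantity bounds $f$ from above. For $u'$ it is at most $f^*+O(\varepsilon s(u^*))$.

*Part 2.* It suffices to show that $f(u,\beta)\ge\omega^{5/2}s(u)/10$ for every halfspace, and to use part 1 with accuracy $\varepsilon^{7/2}/10$.

Let $v$ be the larger standard deviation of the two marginals in direction $u$. By symmetry, assume it belongs to $X_B$. Put

$$a(t)=\tau\mathbb P[\langle u,X_A\rangle\ge t],\qquad b(t)=(1-\tau)\mathbb P[\langle u,X_B\rangle\le t].$$

Then $a+b\ge\omega$, and $b$ is $1/v$-Lipschitz by (F3). Hence

$$f(u,\beta)=\int_0^\infty\big(a(\beta+t)+b(\beta-t)\big)\,dt\ge\int_0^\infty(\omega-2t/v)^+dt=\omega^2v/4 .$$

Let $g$ be the distance between the means of the two marginals. Chebyshev's inequality at their midpoint gives $\omega\le4v^2/g^2$. So $s(u)^2\le2v^2+g^2\le6v^2/\omega$, and the bound follows.

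*Part 3.* Let $(u,\beta)$ have misclassification probability at most $\omega+\varepsilon$, and define $v,g$ as above. Theorem 9 gives $u'$ whose marginals are within $\varepsilon^4s(u)$ of those of $u$. In optimal couplings, corresponding marginals differ by more than $t=\varepsilon^2s(u)$ with probability at most $\varepsilon^2$.

If $v\ge\varepsilon s(u)$, again assume that $v$ belongs to $X_B$. Replacing $(u,\beta)$ by $(u',\beta+t)$ increases the error by at most $\varepsilon^2+2t/v\le3\varepsilon$.

If $v<\varepsilon s(u)$, then $g\ge s(u)/2$. By Chebyshev's inequality, the midpoint threshold gives error $O(\varepsilon^2)$ for one of $\pm u'$.

Finally, choose the best direction, sign and threshold by empirical error. The empirical distribution functions of all listed marginals are uniformly $\varepsilon$-accurate with polynomially many samples. □

### 4.3 Limits of the scheme

**Theorem 11** *Unless NP $\subset$ BPP, no randomized Turing algorithm finds a halfspace with $f\le(1+\varepsilon)f^*$ in time polynomial in $d$ and $1/\varepsilon$. This holds even when $\omega=1/2$ and both densities are proportional to $e^{-V}$ for an explicit convex quartic polynomial $V$.*

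**Proof.** Take a cubic graph on $d$ vertices. Computing its independence number $k$ is NP-hard [16]. Summing over its edges, put

$$P(x)=\sum_{ij}\big((x_i+x_j)^4+(x_i-x_j)^4\big)=6\sum_ix_i^4+12\sum_{ij}x_i^2x_j^2 .$$

By the Motzkin–Straus theorem [26], the minimum of $P$ on the unit sphere is $6/k$.

Give both populations the density proportional to $e^{-|x|^2/2-tP(x)}$, and let $\tau=1/2$. Then $\omega=1/2$. For each $u$ the threshold $\beta=0$ is optimal, with $2f(u,0)=\mathbb E_t|\langle u,X\rangle|$.

For a standard normal $g$ and the Hermite polynomials $H_2,H_4$, we have $\mathbb E|g|H_2(g)=-\mathbb E|g|H_4(g)=\sqrt{2/\pi}$. Thus, for $a=e_i\pm e_j$,

$$\operatorname{Cov}\big(|\langle u,G\rangle|,\langle a,G\rangle^4\big)=\sqrt{2/\pi}\,\big(12\langle a,u\rangle^2-\langle a,u\rangle^4\big).$$

The numbers $\langle a,u\rangle^2$ sum to $6$. For $0\le t\le1/d$, the density is at most a constant times the Gaussian density, so the second derivative of $\mathbb E_t|\langle u,X\rangle|$ is $O(d^2)$. Consequently

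$$2f(u,0)=\sqrt{2/\pi}\,\big(1-72t+tP(u)\big)+O(t^2d^2).$$

Take $t=d^{-5}$ and $\varepsilon=d^{-8}$. The normal of a $(1+\varepsilon)$-optimal halfspace satisfies $P(u)=6/k+O(d^{-3})$. For large $d$ this determines $k$. □

**Remark 12** Knowledge of the densities cannot be replaced by statistical queries. Fix $k$. Choose a smooth, even, compactly supported function $g$, orthogonal to the polynomials of degree at most $k$, with $\int|x|g(x)\,dx<0$. Adding a small positive multiple of $g$ to the normal density preserves log-concavity and the first $k$ moments, and lowers the first absolute moment.

Give both populations this law in a hidden direction, and an independent standard Gaussian law in its orthogonal complement. Take $\tau=1/2$. For some $\varepsilon_k>0$ independent of $d$, finding a $(1+\varepsilon_k)$-optimal halfspace distinguishes this distribution from the standard Gaussian. By [12], a statistical query algorithm for that task needs superpolynomially many queries or tolerance $d^{-\Omega(k)}$. Its exponent must therefore grow as $\varepsilon\to0$, whereas the exponent in Theorem 10 is fixed. □
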